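# MINIMAX RATES FOR PREDICTING UNSEEN INPUTS WITH A MAMBA CORE LEARNED FROM A SINGLE TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent PAC bounds learn selective state-space models from one trajectory at a polynomial rate, with the aim of predicting under distribution shift. They cover the exact Mamba core only when its state matrix is known. We determine the best rates that hold uniformly over stable Mamba cores with bounded input and readout weights and no bound on the speed of the poles. The input is scalar, the step selector is known, and the $N$ training inputs are i.i.d. with a known, nondegenerate law on a finite alphabet.

Let $0=t_0<t_1<\cdots$ be the finite sums of the training steps, and suppose that the shortest new step $\tau$ met at test time is not such a sum. With $n$ states, the minimax prediction error is of order $N^{-\zeta}$, where $\zeta=\frac12\min\{1,\tau/t_{2n-1}\}$. Revealing the state matrix replaces $t_{2n-1}$ by $t_{n-1}$. Suppose further that the steps have rank $r\ge2$ over the rationals and satisfy a separation condition, which holds for almost every selector. Then the error is $\exp(-\Theta(\log N/\min\{n,\log N\}^{1/r}))$ uniformly in $n$, and we find the sharp constant for $n\gg\log N$. For commensurable steps and $n\gg\log N$, the error is a power of $\log N$. No finite alphabet allows a sample complexity polynomial in the dimension and the inverse accuracy.

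## 1 INTRODUCTION

A selective state-space model (SSM) is a linear recursion whose coefficients depend on the current input. In Mamba (Gu & Dao, 2024), the input chooses the step with which a real diagonal continuous-time system is discretized. In forecasting and control, such a model is fitted to one time series and then used on inputs that the series may not contain.

Anonymous (2026) represent selective SSMs as linear parameter-varying (LPV) systems with known features. They prove that a Ho–Kalman algorithm estimates the system matrices from one trajectory at a rate $\widetilde O(N^{-\zeta})$, $0<\zeta\le1/2$. They study parameter error because it controls predictions under distribution shift. For the exact Mamba core, their features require the state matrix to be known, and they leave broader coverage of Mamba open. We show how far a guarantee of this kind can go.

**Contribution.** We consider a scalar-input core with a known selector, trained on a finite alphabet and tested on sequences containing a new input value. Under the assumptions of Section 4, we prove matching upper and lower bounds on the minimax prediction error:

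1. For each fixed state dimension, we find the rate up to a constant factor, with and without knowledge of the state matrix (Theorem 5.1).
2. For large or unbounded dimension, we find the logarithm of the error with its sharp constant (Theorem 5.2).
3. For incommensurable steps, we find the order of this logarithm jointly in dimension and sample size (Theorem 5.3).

The rates depend on the arithmetic of the training steps. The stability margin and the input probabilities do not enter their exponents.

**Motivation for the error measure.** We use the worst prediction error over test sequences, which does not depend on a choice of basis. Our lower bounds already hold for one test sequence of length two. They therefore apply to parameter error in any coordinates in which that response is a Lipschitz function of the parameters.

**Motivation for finite alphabets.** Binary white noise is a standard excitation in system identification, and token inputs are finitely valued. Each new input value brings a new step, so even a value lying between two training values poses a nontrivial prediction problem.

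**Related work.** Single-trajectory bounds are known for switched systems (Rácz et al., 2025), bilinear systems (Sattar et al., 2025; Petreczky et al., 2026) and LPV systems (Anonymous, 2026). They assume persistently exciting inputs. Honarpisheh et al. (2025) bound the generalization error of selective SSMs. Xodarev (2026) gives in-distribution minimax rates for selective feature classes with fractional Brownian inputs. Yu et al. (2026) study the sensitivity of such models to changes of sampling rate.

Several of our tools come from elsewhere. Reducing a minimax problem to a modulus of continuity goes back to Donoho & Liu (1991), and Polyanskiy et al. (2017) evaluate such moduli through bounded analytic functions. Matching $2n-1$ moments gives the rate $N^{-1/(4n-2)}$ for finite mixtures (Heinrich & Kahn, 2018; Wu & Yang, 2020), and polynomial approximation gives logarithmic rates for nonsmooth functionals (Cai & Low, 2011). Our commensurable case is an analogue of these results. Brown & Grabovsky (2024) study extrapolation of Laplace transforms from an interval. Blaschke products are classical in Müntz approximation (Borwein & Erdélyi, 1995). Our choice of their zeros follows the constrained equilibrium method of Rakhmanov (1996) and the arcsine mixtures of Buyarov & Rakhmanov (1999). Lemma B.10 adapts a zero-counting idea of Friedland & Yomdin (2013).

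**Novelty of the paper.** To our knowledge, these are the first minimax rates for a Mamba core on inputs outside the training support. The upper bounds **(1)** treat the exact recursion with unknown poles and **(2)** need no minimality, Hankel basis or invertible Gram matrix. The lower bounds **(3)** apply to every learner and **(4)** show how the rational rank of the steps governs what selection gains.

## 2 FROM THE MAMBA CORE TO EXPONENTIAL SUMS

**Notation.** Random quantities are bold. A word $w=w_0\cdots w_{m-1}$ lists inputs from the most recent to the oldest, and $w_{<j}$ is its prefix of length $j$. Positive constants $c,C$ may change from line to line. They depend on the selector, the training law, the new input and the stability margin. They depend on other quantities only where indicated.

### 2.1 THE SELECTIVE CORE

Fix a selector $\Delta(u)=\log(1+e^{a+qu})$ and put $g(u)=\Delta(u)u^2$. The scalar-input Mamba core (Anonymous, 2026, Eq. (67)), with noise added, is

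$$
\begin{aligned}
\mathbf x[k+1]&=e^{\Delta(\mathbf u[k])\widetilde A}\mathbf x[k]+g(\mathbf u[k])W_B+\mathbf w[k],\\
\mathbf y[k]&=\mathbf u[k]\big(W_C^T\mathbf x[k+1]+D\big)+\mathbf v[k].
\end{aligned}\tag{1}
$$

Fix a stability margin $\lambda_0>0$. The class $\Theta_n$ consists of the models $\theta=(\widetilde A,W_B,W_C,D)$ with at most $n$ states such that

$$\widetilde A=-\operatorname{diag}(\lambda_i),\qquad \lambda_i\ge\lambda_0,\qquad \|W_B\|_2,\ \|W_C\|_2,\ |D|\le1.$$

Let $\Theta_\infty=\bigcup_n\Theta_n$.

A *kernel* is a real exponential sum $f(t)=\sum_i\alpha_ie^{-\lambda_it}$ with $\lambda_i\ge\lambda_0$ and $\sum_i|\alpha_i|\le1$. The kernels with at most $n$ terms are exactly the functions $K_\theta(t)=W_C^Te^{t\widetilde A}W_B$ with $\theta\in\Theta_n$. Write $\Delta(w)=\sum_j\Delta(w_j)$. The noise-free response to a word, starting from rest, is

$$Y_\theta(w)=w_0\Big(D+\sum_{j<|w|}K_\theta\big(\Delta(w_{<j})\big)g(w_j)\Big).\tag{2}$$

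### 2.2 TRAINING LAGS

The training alphabet is $\mathcal U=\{u_1,\dots,u_V\}\subset[-1,1]\setminus\{0\}$. Write $\Delta_v=\Delta(u_v)$ and $g_v=g(u_v)$. Training inputs evaluate the kernel only on the set of *lags*

$$E=\Big\{\sum_vk_v\Delta_v:\ k_v\in\mathbb Z_{\ge0}\Big\}=\{0=t_0<t_1<t_2<\cdots\}.$$

Let $r$ be the dimension of the span of the steps over $\mathbb Q$. By Lemma B.1, there is $\sigma>0$ with

$$\#(E\cap[0,t])=\sigma t^r+O(1+t^{r-1}).\tag{3}$$

If $r=1$, the steps generate the group $\sigma^{-1}\mathbb Z$. If $r=V$, then $\sigma=1/(r!\prod_v\Delta_v)$.

### 2.3 PAC LEARNABILITY UNDER SHIFT: INFORMAL STATEMENT

Fix a new input $u_*\in[-1,1]\setminus\{0\}$ with step $\tau=\Delta(u_*)$. The test inputs are

$$\mathcal U_*=\mathcal U\cup\{u\in[-1,1]:\Delta(u)\ge\tau\}.$$

A learner sees $(\mathbf u[k],\mathbf y[k])_{k=0}^N$ and returns an arbitrary predictor $\widehat Y$. Its error is

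$$\mathrm{PredErr}=\sup_w|\widehat Y(w)-Y_\theta(w)|,$$

where $w$ ranges over the nonempty words on $\mathcal U_*$.

Let $R_N(n)$ be the infimum of all $\varepsilon$ for which some learner has $\mathbb P[\mathrm{PredErr}>\varepsilon]\le1/4$, for every $\theta\in\Theta_n$ and every noise law allowed by Assumption 4.1. Define $R_N^\circ(n)$ in the same way for learners that are also given $\widetilde A$. Thus $R_N^\circ(n)\le R_N(n)$.

**Theorem 2.1** (Informal theorem). *Train on i.i.d. signs with $\Delta_1\ne\Delta_2$, and let $\tau\notin E$. For each fixed $n$, the error is of order $N^{-\zeta}$, and $\zeta$ tends to zero as $n$ grows:*

| Steps | $\zeta$ for large $n$ | $R_N(\infty)$ |
|---|---|---|
| generate $h\mathbb Z$ | $\sim\tau/(4hn)$ | $(\log N)^{-2\tau/h+o(1)}$ |
| almost every pair | $\sim\tau/(4\sqrt{\Delta_1\Delta_2n})$ | $\exp\big(-(1+o(1))\tau\sqrt{2\log N/(\Delta_1\Delta_2)}\big)$ |

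## 3 MOMENT-MATCHING LEARNING ALGORITHM

Let the training inputs be i.i.d. with letter probabilities $p_v$, and let $p_w$ be the probability of a word. For a nonempty word $w$ on $\mathcal U$, define

$$\mathbf z_w[k]=\frac{\mathbf 1\{\mathbf u[k-j]=w_j\text{ for all }j<|w|\}}{\mathbf u[k]},\qquad \Lambda_w(\theta)=\mathbb E_\theta\big[\mathbf y[k]\mathbf z_w[k]\big].$$

For centered noise independent of the input, and $K_\theta(t)=\sum_i\alpha_ie^{-\lambda_it}$, independence gives

$$\frac{\Lambda_w(\theta)}{p_w}=\frac{Y_\theta(w)}{w_0}+\sum_i\alpha_ie^{-\lambda_i\Delta(w)}\frac{\mathbb E\,g(\mathbf u[0])}{1-\mathbb E\,e^{-\lambda_i\Delta(\mathbf u[0])}}.\tag{4}$$

Put $L=\lceil\log N\rceil$ and

$$\widehat\Lambda_w=\frac1{N-L+2}\sum_{k=L-1}^N\mathbf y[k]\mathbf z_w[k],\qquad \mathcal J(\theta)=\max_{1\le|w|\le L}e^{-|w|}\big|\Lambda_w(\theta)-\widehat\Lambda_w\big|.$$

The algorithm returns $Y_{\hat\theta}$, where $\hat\theta$ minimizes $\mathcal J$ over $\Theta_n$ to within $N^{-1/2}$. If $\widetilde A$ is given, it minimizes over the models with that state matrix. It does not use $u_*$.

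**Remark 3.1.** The moments are linear in $(\alpha,D)$. Rounding the $\lambda_i$ to a grid of mesh $1/N$ in $[\lambda_0,C\log N]$ changes them by $O(1/N)$. For $n=\infty$ and a fixed alphabet, the algorithm is therefore a linear program of size polynomial in $N$.

## 4 ASSUMPTIONS

**Assumption 4.1** (Data generator). *The data come from the stationary solution of (1) with $\theta\in\Theta_n$. The pairs $(\mathbf w[k],\mathbf v[k])$ are i.i.d., centered and independent of the input, with $\|\mathbf w[k]\|_2\le1$ and $|\mathbf v[k]|\le1$.*

These models are quadratically stable on the training inputs, with contraction factor $\rho=e^{-\lambda_0t_1}$. They need not be minimal.

**Assumption 4.2** (Training input). *The input is i.i.d. on $\mathcal U$ with known probabilities $p_v>0$, and the selector is known. Two letters satisfy $\Delta_1<\Delta_2$ and $|u_1|\le|u_2|$.*

The last condition holds, after relabeling, whenever $q\ne0$ and the alphabet contains a pair $\pm u$.

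**Assumption 4.3** (New step). *$\tau\notin E$.*

This excludes finitely many values of $u_*$ when $q\neq0$.

**Assumption 4.4** (Separation). *The smallest distance $\gamma(t)$ between distinct points of $E\cap[0,t]$ satisfies $\log(1/\gamma(t))=o(t)$ as $t\to\infty$.*

This is automatic when $r=1$. For any fixed alphabet, it holds with $r=V$ for Lebesgue-almost every $(a,q)$ (Lemma B.2).

## 5 MAIN RESULTS

**Theorem 5.1** (Fixed dimension). *Suppose Assumptions 4.1–4.3 hold. For every fixed $n\ge1$,*

$$R_N(n)\asymp N^{-\frac12\min\{1,\ \tau/t_{2n-1}\}},\qquad R_N^\circ(n)\asymp N^{-\frac12\min\{1,\ \tau/t_{n-1}\}}.$$

*The implied constants may depend on $n$, and $\tau/0=\infty$.*

For the next theorem, put $I_r=\int_0^{\pi/2}\sin^{r-1}\varphi\,d\varphi$ and

$$\kappa(\ell)=\begin{cases}2\sigma\log\ell,&r=1,\\[1mm] \dfrac{2r}{\pi(r-1)}\Big(\dfrac{\pi^2\sigma}{2I_r}\Big)^{1/r}\ell^{\,1-1/r},&r\ge2.\end{cases}\tag{5}$$

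**Theorem 5.2** (Large dimension). *Suppose Assumptions 4.1–4.4 hold. If $n=\infty$, or if $n/\log N\to\infty$, then both $R_N(n)$ and $R_N^\circ(n)$ equal*

$$\exp\Big(-(1+o(1))\,\tau\,\kappa\big(\tfrac12\log N\big)\Big).$$

**Theorem 5.3** (All dimensions). *Suppose Assumptions 4.1–4.4 hold and $r\ge2$. There are $c,C,N_0$ such that, for all $N\ge N_0$ and $1\le n\le\infty$,*

$$\exp\Big(-\frac{C\log N}{\min\{n,\log N\}^{1/r}}\Big)\le R_N^\circ(n)\le R_N(n)\le\exp\Big(-\frac{c\log N}{\min\{n,\log N\}^{1/r}}\Big).$$

The algorithm of Section 3 attains all the upper bounds. They hold with probability $1-\delta$ if $N$ is replaced by $N/\log(2/\delta)$. The lower bounds need neither Assumption 4.2 nor Assumption 4.4. They hold for every input process with values in $\mathcal U$, even one chosen adaptively.

**Corollary 5.4** (Sample complexity). *Under Assumptions 4.1 and 4.3, no learner reaches error $\varepsilon$ on $\Theta_n$ with $\operatorname{poly}(n,1/\varepsilon)$ samples, even if $\widetilde A$ is given. Under the assumptions of Theorem 5.3, the optimal sample size $N(\varepsilon,n)$ satisfies, uniformly in $n$ as $\varepsilon\to0$,*

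$$\log N(\varepsilon,n)\asymp\log(1/\varepsilon)\cdot\min\big\{n^{1/r},\ \log^{1/(r-1)}(1/\varepsilon)\big\}.$$

*Proof.* The lower bound of Theorem 5.2 gives $R_N^\circ(\lceil\log^2N\rceil)\ge N^{-o(1)}$, which excludes a polynomial bound. The second statement follows by inverting Theorem 5.3. □

The proofs are in Appendix B. Swapping two adjacent inputs leaves all older lags unchanged, so the data determine a filtered version of the kernel on $E$. The problem becomes that of bounding, at $\tau$, an exponential sum that is small on $E$. For fixed dimension, the obstruction is the number of zeros that the sum can have. For large dimension, it is the cost of placing zeros in a bounded analytic function.

**Discussion of the theorems.** The uniform rate is $N^{-1/2}$ exactly when at least $2n$ training lags are shorter than $\tau$. Knowing the state matrix reduces this requirement to $n$. Once $n\gg\log N$, that knowledge no longer changes even the leading constant in the exponent.

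For example, take binary inputs, $n=16$, $\Delta_1=1$ and $\tau=1.3$. If $\Delta_2=\sqrt2$, then $t_{31}=4+3\sqrt2$ and $\zeta\approx0.079$. If $\Delta_2=2$, then $t_{31}=31$ and $\zeta\approx0.021$. In both cases the new input lies between the two training values. Without a dimension bound, the sample complexity is quasi-polynomial in $1/\varepsilon$ in the first case and exponential in a power of $1/\varepsilon$ in the second.

Richer inputs cannot restore $N^{-1/2}$ for steps below the training range. Suppose any bounded training input has all its steps at least $\Delta_{\min}>\tau$. The two-term construction in Appendix B.3, with $\Delta_{\min}$ in place of $t_1$, gives $R_N(n)\ge cN^{-\tau/(2\Delta_{\min})}$ for every $n\geq1$.

These results are consistent with Anonymous (2026). That bound concerns a fixed minimal system with persistently exciting features, and its constants depend on the conditioning of a Hankel matrix. Ours are uniform over the model class, and the hard models change with $N$.

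## 6 CONCLUSION AND FUTURE WORK

For a scalar Mamba core trained on a finite alphabet, the uniform rate of prediction at a new step is determined by the additive semigroup of the training steps. A polynomial rate holds in each fixed dimension, but its exponent tends to zero like $n^{-1/r}$.

Our upper bounds require a scalar input, a known selector and known input probabilities. Our lower bounds use the absence of an upper bound on the $\lambda_i$, so the rates may improve when the poles lie in a fixed compact set. That case remains open, as do sharp upper bounds for vector inputs and continuous input laws.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix B proves all the theorems and states the two cited results that the proofs use beyond textbook facts.

## A TABLE OF CONSTANTS USED IN THE PAPER

| Constant | Meaning | Defined in |
|---|---|---|
| $\lambda_0$ | stability margin | Section 2.1 |
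| $t_j,\ r,\ \sigma$ | lags, their rank and their density | Section 2.2 |
| $\tau$ | shortest new step | Section 2.3 |
| $\rho,\ \gamma(t)$ | contraction factor, smallest gap | Section 4 |
| $I_r,\ \kappa(\ell)$ | constants of the sharp rate | Eq. (5) |
| $\chi_\pm,\ C_0$ | bounds for the swap filter | Appendix B.2 |
| $S(Z),\ T$ | cost and scale of a zero set | Appendix B.4 |

## B TECHNICAL RESULTS AND PROOFS

**Proof overview.** Appendix B.1 counts the lags. Appendix B.2 reduces both statistical bounds to statements about kernels. Appendix B.3 treats fixed dimension. Appendix B.4 constructs the Blaschke products used in Appendices B.5 and B.6.

### B.1 ARITHMETIC OF THE LAGS

**Lemma B.1** (Counting lags). *Equation (3) holds, with the values of $\sigma$ given after it.*

*Proof.* We use an argument of Khovanskii (1992). Identify the group generated by the steps with $\mathbb Z^r$. Its embedding in $\mathbb R$ extends to a linear form $\phi$ on $\mathbb R^r$. Let $\mathcal C$ be the cone spanned by the steps. The polytope $\{x\in\mathcal C:\phi(x)\le1\}$ has a volume $\sigma>0$, and its dilate by $t$ contains $\sigma t^r+O(1+t^{r-1})$ lattice points.

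Clearly $E\subset\mathcal C\cap\mathbb Z^r$. Conversely, taking integer parts of coefficients writes each lattice point of $\mathcal C$ as an element of $E$ plus one of finitely many lattice points. Each of the latter is an integer combination of the steps, so it falls in $E$ after adding $e=k\sum_v\Delta_v$ for a large fixed $k$. Hence $e+(\mathcal C\cap\mathbb Z^r)\subset E$, which gives (3). For $r=1$ and $r=V$, the polytope is an interval and a simplex with the stated volumes. □

In particular, $t_k\asymp k^{1/r}$, and each unit interval in $[0,t]$ contains $O(1+t^{r-1})$ lags.

**Lemma B.2** (Generic selectors). *For a fixed alphabet and almost every $(a,q)$, we have $r=V$ and Assumption 4.4 holds.*

*Proof.* Kleinbock & Margulis (1998) prove the following. Let $F_1,\dots,F_V$ be real analytic on a connected open set, with $1,F_1,\dots,F_V$ linearly independent. Then, at almost every point, $|\sum_vk_vF_v|\ge\|k\|^{-V-1}$ for all but finitely many $k\in\mathbb Z^V\setminus\{0\}$.

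Take $F_v(a,q)=\Delta_v$. In a linear relation among $1,F_1,\dots,F_V$, letting $a\to-\infty$ removes the constant. The first-order term in $e^a$ is then a relation among the functions $e^{qu_v}$, so all coefficients vanish.

The cited bound therefore applies. It excludes integer relations, since one relation has infinitely many multiples. It also gives $\gamma(t)\ge ct^{-V-1}$ for large $t$. □

### B.2 FROM DATA TO KERNELS

Every kernel satisfies $|f(z)|\le e^{-\lambda_0\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$. Write

$$\|f\|_X=\sup_{t\in X}e^{\lambda_0t/2}|f(t)|,\qquad E_*=E\cup[\tau,\infty).$$

Define the swap filter

$$\tilde f(t)=(g_2-g_1)f(t)+g_1f(t+\Delta_2)-g_2f(t+\Delta_1).\tag{6}$$

It multiplies the term $e^{-\lambda t}$ by

$$\chi(\lambda)=\Delta_1\Delta_2\Big(u_2^2\,\frac{1-e^{-\lambda\Delta_1}}{\Delta_1}-u_1^2\,\frac{1-e^{-\lambda\Delta_2}}{\Delta_2}\Big).$$

The function $(1-e^{-\lambda x})/x$ is strictly decreasing in $x$. Assumption 4.2 therefore gives $\chi(\lambda)>0$ for $\lambda>0$, and $\chi(\infty)=g_2-g_1>0$. So there are constants with $0<\chi_-\le\chi\le\chi_+$ on $[\lambda_0,\infty]$.

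**Lemma B.3** (Reduction for upper bounds). *Suppose Assumptions 4.1 and 4.2 hold, and let $\epsilon=\sqrt{\log(2/\delta)/N}$. With probability at least $1-\delta$, a fixed positive multiple $f$ of $K_{\hat\theta}-K_\theta$ is a kernel satisfying*

$$|\tilde f(t)|\le\epsilon e^{C_0t}\qquad(t\in E),\tag{7}$$

*and $\mathrm{PredErr}\le C(\epsilon+\|f\|_{E_*})$. This kernel has at most $2n$ terms, and at most $n$ if $\widetilde A$ is given.*

*Proof.* The state is bounded by $C$. Changing $(\mathbf u[j],\mathbf w[j],\mathbf v[j])$ changes $\mathbf x[k+1]$ by at most $C\rho^{k-j}$ for $k\ge j$. It changes $\mathbf z_w[k]$ for at most $|w|$ values of $k$. Thus $\widehat\Lambda_w$ is a function of independent variables indexed by $j\le N$, with bounded differences $c_j=C|w|\rho^{\max\{0,-j\}}/N$.

By McDiarmid (1989), such a function deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_jc_j^2)$. The infinite past is covered by letting the starting time tend to $-\infty$.

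Allow each word a failure probability $\delta(2V)^{-|w|}$. With probability at least $1-\delta$, every deviation is at most $C|w|^{3/2}\epsilon$. Then $\mathcal J(\theta)\le C\epsilon$, and so $\mathcal J(\hat\theta)\le C\epsilon$. The moments are bounded and $e^{-L}\le1/N$, so for words of every length

$$|\Lambda_w(\hat\theta)-\Lambda_w(\theta)|\le C\epsilon e^{|w|}.\tag{8}$$

By (2) and (4), for every word $w$, including the empty one,

$$\Lambda_{wu_2u_1}(\theta)-\Lambda_{wu_1u_2}(\theta)=p_wp_1p_2\,\widetilde K_\theta(\Delta(w)).$$

Each $t\in E$ equals $\Delta(w)$ for a word with $|w|\le t/t_1$ and $p_w\ge e^{-Ct}$. This gives (7).

The sum of the one-letter moments is $\mathbb E[\mathbf y[k]/\mathbf u[k]]$, which is $D$ plus the expectation of the infinite version of the sum in (2). Hence (8) gives $|\hat D-D|\le C(\epsilon+\|f\|_E)$. Finally, the $j$-th lag of a test word belongs to $E_*$ and is at least $j\min\{t_1,\tau\}$. Summing in (2) proves the bound on PredErr. □

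**Lemma B.4** (Undoing the filter). *Let $f$ be a kernel satisfying (7) with $\epsilon\le1$.*

1. *For every $M\ge0$ and $x\in E_*\cap[0,M]$,*
$$|f(x)|\le C_M\Big(\sup_{t\in E_*\cap[0,M]}|\tilde f(t)|+\sup_{t>M}|f(t)|\Big).$$
2. *$|f(t)|\le C\epsilon^c$ for every $t\in E$.*

*Proof.* For item 1, solve (6) for $f(t)$ and iterate. The arguments stay in $E_*$ and exceed $M$ after at most $M/t_1+1$ iterations.

For item 2, put $\psi=1-\chi/\chi_+$ and $\omega=1-\chi_-/\chi_+<1$. Then $0\le\psi\le\omega$, and

$$1=\psi^j+\frac{\chi}{\chi_+}\sum_{i<j}\psi^i.$$

Each $\psi(\lambda)^i$ is a combination of functions $e^{-\lambda t'}$ with $t'\in E\cap[0,i\Delta_2]$, and its coefficients have absolute sum at most $C^i$. Apply the identity to each term of $f$ and use (7). This gives

$$|f(t)|\le\omega^j+C^j\epsilon e^{C_0t}\qquad(t\in E).$$

Take $j=\lfloor c\log(1/\epsilon)\rfloor$ with $c$ small enough that $C^j\le\epsilon^{-1/2}$. The claim follows for $t\le\log(1/\epsilon)/(4C_0)$. For larger $t$, use $|f(t)|\le e^{-\lambda_0t}$. □

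**Lemma B.5** (Reduction for lower bounds). *There is $c_0\in(0,1]$ with the following property. Let $K$ be a kernel with $K(0)=0$ and $\|K\|_E\le c_0N^{-1/2}$.*

- *If $K$ has at most $n$ terms, then $R_N^\circ(n)\ge c|K(\tau)|$.*
- *If $K$ has at most $2n$ terms, then $R_N(n)\ge c|K(\tau)|$.*

*Moreover, $R_N^\circ(n)\ge cN^{-1/2}$ for all $n$.*

*Proof.* We use Le Cam's two-point method. In the first case, take two models with kernels $\pm K$ and the same $\widetilde A$. In the second, split the terms of $K$ to write it as a difference of two kernels with at most $n$ terms each. Set $D=0$ and $\mathbf w=0$, and give $\mathbf v$ the density $\cos^2(\pi v/2)$ on $[-1,1]$.

On any training input, the two noise-free outputs differ by at most $d=C\|K\|_E$. The square root of the noise density has a derivative of $L^2$ norm $\pi/2$. So the Hellinger affinity of two shifts at distance at most $d$ is at least $1-\pi^2d^2/8$.

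Reveal also the inputs before time zero, and integrate out the observations from last to first. The affinity of the two data laws is at least $(1-\pi^2d^2/8)^{N+1}$, also for adaptive inputs. For small $c_0$, their total variation distance is at most $1/4$.

By (2), the responses to $u_*u_1$ differ by at least $|u_*g_1K(\tau)|$. Under one of the two models, any learner therefore errs by at least half this amount with probability at least $3/8$. For the last statement, use zero kernels and $D=\pm c_0N^{-1/2}$. □

### B.3 FIXED DIMENSION

We use a consequence of Rolle's theorem: a nonzero solution of a constant-coefficient linear differential equation of order $s$ with real characteristic roots has at most $s-1$ real zeros.

**Lemma B.6** (Sums with few terms). *If a kernel $f$ with at most $s$ terms satisfies (7) with $0<\epsilon\le1$, then*

$$|f(t)|\le C_s\,\epsilon^{\min\{1,\,t/t_{s-1}\}}e^{-\lambda_0t/2}\qquad(t\ge0).$$

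*For $s=1$, the exponent of $\epsilon$ is read as $1$.*

*Proof.* Suppose not, and take a sequence of pairs $(f,\epsilon)$ whose best constants tend to infinity. We pass to subsequences freely and omit the index. Constants in this proof may depend on the subsequence.

*Clusters.* We may assume that the number of distinct exponents with nonzero coefficients is constant. We may also assume that the exponents and their consecutive differences converge in $[0,\infty]$. Group exponents whose differences stay bounded. This gives clusters $\beta=1,\dots,k$ with sizes $s_\beta$ and smallest exponents $\mu_1<\dots<\mu_k$, where $\mu_{\beta+1}-\mu_\beta\to\infty$.

Let $J_\beta$ be the companion matrix of $\prod_{i\in\beta}(z+\lambda_i-\mu_\beta)$. The part of $f$ in cluster $\beta$ is

$$f_\beta(t)=e^{-\mu_\beta t}e_1^Te^{tJ_\beta}\xi_\beta.$$

Here $e_1$ is the first unit vector, and $\xi_\beta\neq0$ lists the derivatives of orders $0,\dots,s_\beta-1$ of $e^{\mu_\beta t}f_\beta(t)$ at zero. The vectors $\xi_\beta$ are bounded. The matrices $J_\beta$ converge and have real nonpositive eigenvalues, so $\|e^{tJ_\beta}\|\le C(1+t)^s$. Define

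$$\Phi_\beta(t)=\|\xi_\beta\|e^{-\mu_\beta t},\qquad\Phi=\max_\beta\Phi_\beta.$$

Then $\Phi(0)\le C$ and $|f(t)|\le C(1+t)^s\Phi(t)$.

The filter (6) replaces $\xi_\beta$ by $\chi(\mu_\beta I-J_\beta)\xi_\beta$. These matrices converge, and their eigenvalues are at least $\chi_-$, so the limit is invertible. We may assume that $\xi_\beta/\|\xi_\beta\|$ converges. For each fixed $t$, we obtain

$$\tilde f_\beta(t)=\Phi_\beta(t)\big(P_\beta(t)+o(1)\big),$$

where $P_\beta$ is a nonzero solution of an equation of order $s_\beta$ with real characteristic roots. It has at most $s_\beta-1$ real zeros.

*A lag without cancellation.* We may assume that $\Phi_\beta(t_j)/\Phi(t_j)$ converges for each $j<s$. Let $\mathcal I_j$ be the nonempty set of clusters for which the limit is positive. Since the gaps between clusters diverge, $j<j'$ implies $\max\mathcal I_{j'}\le\min\mathcal I_j$. Thus at most $k-1$ of the sets $\mathcal I_j$ have more than one element.

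At most $\sum_\beta(s_\beta-1)\le s-k$ indices $j$ have $\mathcal I_j=\{\beta\}$ and $P_\beta(t_j)=0$. Together these two cases cover at most $s-1$ indices. At a remaining index $j<s$,

$$\Phi(t_j)\le C|\tilde f(t_j)|\le C\epsilon.$$

*Conclusion.* The function $e^{\lambda_0t}\Phi(t)$ is nonincreasing and log-convex. It is at most $C$ at zero and at most $C\epsilon$ at $t_{s-1}$. Hence it is at most $C\epsilon^{\min\{1,t/t_{s-1}\}}$ for all $t\ge0$. The lemma therefore holds with a fixed constant along the subsequence, a contradiction. □

*Proof of Theorem 5.1.* Let $s=2n$, or $s=n$ if $\widetilde A$ is given.

For the upper bound, take $f$ from Lemma B.3. Lemma B.6 gives $\|f\|_{[\tau,\infty)}\le C_s\epsilon^{\min\{1,\tau/t_{s-1}\}}$. Lemma B.4(1) with $M=\tau$ extends this bound to the lags below $\tau$. Lemma B.3 then bounds PredErr.

If $\tau>t_{s-1}$, the lower bound is the last statement of Lemma B.5. Otherwise $s\ge2$. Choose $P(t)=\sum_{i=0}^{s-1}\alpha_ie^{-it}$ with $\sum_i|\alpha_i|=1$ that vanishes at $t_0,\dots,t_{s-2}$. It has no other real zeros, so $P(\tau)\ne0$. Put

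$$K(t)=c_0e^{-(\lambda_0+\lambda)t}P(t),\qquad\lambda=\frac{\log N}{2t_{s-1}}.$$

Then $K(0)=0$ and $\|K\|_E\le c_0N^{-1/2}$, while $|K(\tau)|=c_sN^{-\tau/(2t_{s-1})}$ with $c_s>0$. Apply Lemma B.5. □

### B.4 BLASCHKE PRODUCTS ON THE LAGS

For a finite set $Z\subset E\setminus\{0\}$, define

$$B_Z(z)=\prod_{t\in Z}\frac{z-t}{z+t},\qquad G(z,t)=\log\Big|\frac{z+t}{z-t}\Big|,\qquad S(Z)=\sum_{t\in Z}\frac2t.$$

Thus $-\log|B_Z(z)|=\sum_{t\in Z}G(z,t)$. For $\operatorname{Re}z\ge0$ we have $G(z,t)\ge0$, with equality on the imaginary axis. For $0<x<t$ we have $G(x,t)\ge2x/t$, and $G(x,t)\sim2x/t$ as $t\to\infty$.

**Lemma B.7** (Hard kernels). *Let $Z\subset E\setminus\{0\}$ and $X\subset E$ be finite, with $0\in X$, and let $\lambda\ge0$. There is a kernel $K$ with at most $|X|+2$ terms such that $K(0)=0$ and*

$$e^{\lambda_0t/2}|K(t)|\le e^{-\lambda t}\quad(t\ge0),\qquad e^{\lambda_0t/2}|K(t)|\le|B_Z(t)|\quad(t\in X).$$

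*For every $\eta>0$, it satisfies $\log(1/|K(\tau)|)\le\tau\lambda+(\tau+\eta)S(Z)+C_\eta$.*

*Proof.* The rational function $h(z)=zB_Z(z)/(1+z)^2$ vanishes at infinity and has its poles in the open left half-plane. It is therefore the Laplace transform of a real integrable function $\varphi$ on $[0,\infty)$. On the imaginary axis, $|B_Z|=1$ and $|B_Z'|\le S(Z)$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\varphi\|_1\le C\big(\|h\|_{L^2(i\mathbb R)}+\|h'\|_{L^2(i\mathbb R)}\big)\le C_1(1+S(Z)),$$

where $C_1\ge1$ is absolute.

The vector $(h(t))_{t\in X\cup\{\tau\}}/\|\varphi\|_1$ is the mean of a random vector with values in $\{\pm(e^{-yt})_{t\in X\cup\{\tau\}}:y\ge0\}$. In finite dimension, a mean lies in the convex hull of the values. By Carathéodory's theorem, it is a convex combination of at most $|X|+2$ of them. We obtain a kernel with that many terms, all exponents at least $\lambda_0+\lambda$, and

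$$K(t)=\frac{e^{-(\lambda_0+\lambda)t}\,h(t)}{C_1(1+S(Z))}\qquad(t\in X\cup\{\tau\}).$$

This proves the first claims.

For all but finitely many $t\in E$, we have $G(\tau,t)\le(\tau+\eta/2)\,2/t$. The other values are finite because $\tau\notin E$. Also, $\log(1+S)\le\eta S/2+C_\eta$ for $S\ge0$. These bounds give the last claim. □

For $r\ge2$, define $T=T(\ell)$ by $\sigma T^r=2I_r\ell/\pi^2$. Then

$$\kappa(\ell)=\frac{2r}{\pi(r-1)}\,\frac\ell T\asymp T^{r-1}.$$

**Lemma B.8** (Optimal zero sets). *Let $r\ge2$ and $0<\eta<1/4$. There is $H\geq1$ such that, for all large $\ell$, some set $Z$ with $E\cap(0,T]\subset Z\subset E\cap(0,HT]$ has the following properties.*

1. *$|S(Z)-\kappa(\ell)|\le\eta\kappa(\ell)$.*
2. *$|B_Z(x)|\le e^{-(1-\eta)\ell}$ for $x\in[T,T/\eta]$.*
3. *Under Assumption 4.4, $|B_{Z\setminus\{t\}}(t)|\ge e^{-(1+\eta)\ell}$ for every $t\in Z$.*

*Proof. The continuous density.* For $x,b>0$, we have the classical identity

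$$\int_b^\infty\frac{G(x,y)\,dy}{\sqrt{y^2-b^2}}=\pi\arcsin\min\{1,x/b\}.\tag{9}$$

To check it, substitute $y=b/\sin\varphi$. Differentiation in $z$ shows that

$$\int_0^{\pi/2}\log\frac{1+z\sin\varphi}{1-z\sin\varphi}\,\frac{d\varphi}{\sin\varphi}=\pi\arcsin z$$

for complex $z$ outside $(-\infty,-1]\cup[1,\infty)$. Take real parts and let $z\to x/b$.

Define

$$\nu(y)=\frac{2r}{\pi^2}\int_0^{\min\{y,1\}}\frac{b^{r-1}\,db}{\sqrt{y^2-b^2}}.$$

Then $\nu(y)\le2rI_ry^{r-1}/\pi^2$, with equality for $y\le1$. By (9) and Fubini's theorem,

$$\int_0^\infty G(x,y)\nu(y)\,dy=\int_0^1\frac2\pi\arcsin\min\{1,x/b\}\;rb^{r-1}\,db\le1,\tag{10}$$

with equality for $x\ge1$. Similarly,

$$\int_0^\infty\frac2y\,\nu(y)\,dy=\frac{2r}{\pi(r-1)}.\tag{11}$$

*Discretization.* Put $m(t)=\ell\int_0^{t/T}\nu$. The choice of $T$ gives $m'(t)\le r\sigma t^{r-1}$, with equality for $t\le T$.

Put all of $E\cap(0,T]$ in $Z$. Then scan $E\cap(T,HT]$ in increasing order, and accept $t$ if fewer than $m(t)$ points have been accepted so far. We claim that $n_Z(t)=\#(Z\cap(0,t])$ satisfies

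$$|n_Z(t)-m(t)|\le C(1+t^{r-1})\qquad(0\le t\le HT).\tag{12}$$

For $t\le T$, this is (3). For $t>T$, the rule gives $n_Z(t)\le\max\{n_Z(T),m(t)+1\}$. For the reverse bound, let $t'$ be the last rejected point in $(T,t]$, or $T$ if there is none. Then $n_Z(t')\ge m(t')-CT^{r-1}$. All lags in $(t',t]$ are accepted, so (3) gives

$$n_Z(t)-n_Z(t')\ge m(t)-m(t')-Ct^{r-1}.$$

This proves (12).

*The three properties.* Integration by parts in (12) gives

$$S(Z)=\frac\ell T\int_0^H\frac2y\,\nu(y)\,dy+O_H(T^{r-2}\log T).$$

For large $H$, item 1 follows from (11).

For $\Gamma>0$, the function $t\mapsto\min\{G(x,t),\Gamma\}$ has total variation at most $2\Gamma$. Hence (12) also gives, uniformly in $x>0$,

$$\sum_{t\in Z}\min\{G(x,t),\Gamma\}=\ell\int_0^H\min\{G(x/T,y),\Gamma\}\,\nu(y)\,dy+O_H(\Gamma T^{r-1}).\tag{13}$$

By (10) and Dini's theorem, large fixed $H$ and $\Gamma$ make this integral at least $1-\eta/2$ for all $x/T\in[1,1/\eta]$. Since $\ell\asymp T^r$, item 2 follows.

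For item 3, take instead $\Gamma=\log(2HT/\gamma(HT))=o(T)$. Then $G(t,t')\le\Gamma$ for distinct $t,t'\in Z$. By (10) and (13), $\sum_{t'\in Z\setminus\{t\}}G(t,t')\le\ell+o(\ell)$. □

**Lemma B.9** (Extrapolation from the lags). *Suppose Assumption 4.4 holds, and fix $M>0$. If a kernel $F$ satisfies $|F(t)|\le e^{-\ell+C_0t}$ on $E$, then*

$$|F(x)|\le\exp\big(-x\kappa(\ell)+o(\kappa(\ell))\big)\qquad(\ell\to\infty),$$

*uniformly in $F$ and in $x\in[0,M]$.*

*Proof.* Let $x>0$ with $x\notin Z$. Apply the residue theorem in the right half-plane to

$$\frac{F(z)}{B_Z(z)}\,\frac{2x}{z^2-x^2}.$$

The imaginary axis contributes at most $\frac1{2\pi}\int\frac{2x\,dy}{x^2+y^2}=1$. Using $B_Z'(t)=B_{Z\setminus\{t\}}(t)/(2t)$ and $4tx\le(t+x)^2$, we get

$$|F(x)|\le|B_Z(x)|+\sum_{t\in Z}|F(t)|\,\frac{|B_{Z\setminus\{t\}}(x)|}{|B_{Z\setminus\{t\}}(t)|}.$$

By continuity, this holds for all $x\ge0$.

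For $x\le M$, each Blaschke product evaluated at $x$ is at most $C_Me^{-xS(Z)}$. Indeed, $G(x,t)\ge2x/t$ for all lags $t>M$, and there are finitely many other lags. Thus

$$|F(x)|\le C_Me^{-xS(Z)}\Big(1+\sum_{t\in Z}\frac{e^{-\ell+C_0t}}{|B_{Z\setminus\{t\}}(t)|}\Big).\tag{14}$$

For $r\ge2$, take $Z$ from Lemma B.8 at level $(1-2\eta)\ell$. The denominators in (14) are at least $e^{-(1-\eta)\ell}$. Since $|Z|=O(\ell)$ and $\max Z=o(\ell)$, the sum tends to zero. Moreover, $S(Z)\ge(1-3\eta)\kappa(\ell)$, and $\eta$ is arbitrary.

For $r=1$, take $Z=E\cap(0,\ell/\log^2\ell]$. Distinct lags are at least $1/\sigma$ apart, so $G(t,t')=O(\log\ell)$ on $Z$ and the denominators are $e^{-o(\ell)}$. The sum again tends to zero, and (3) gives $S(Z)\sim2\sigma\log\ell$. □

### B.5 LARGE DIMENSION

*Proof of Theorem 5.2. Upper bound.* Take $f$ from Lemma B.3, and put $\ell=\log(1/\epsilon)$ and $\kappa=\kappa(\ell)$.

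Since $E+E\subset E$, Lemma B.4(2) shows that each kernel $f(t+\cdot)/C$ with $t\in E$ is at most $e^{-c\ell}$ on $E$. We may assume $c<1$, so that $\kappa(c\ell)\ge c\kappa$ for large $\ell$. Put $M=3\tau/c$, and apply Lemma B.9 to these kernels on $[M,M+t_1]$. The translates of this interval by $E$ cover $[M,\infty)$. Thus, for large $\ell$,

$$|f(x)|\le e^{-2\tau\kappa}\qquad(x\ge M).$$

The geometric mean with $|f(x)|\le e^{-\lambda_0x}$ gives $\|f\|_{[M,\infty)}\le e^{-\tau\kappa}$.

Next apply Lemma B.9 to the kernel $\tilde f/\max\{1,\chi_+\}$. It gives $|\tilde f|\le e^{-(1-o(1))\tau\kappa}$ on $[\tau,M]$. The same bound holds on $E\cap[0,M]$ by (7), since $\kappa=o(\ell)$. Lemma B.4(1) now gives

$$\|f\|_{E_*}\le e^{-(1-o(1))\tau\kappa}.$$

Lemma B.3 completes the upper bound, which is uniform in $n$.

*Lower bound for $r=1$.* Apply Lemma B.7 with $X=E\cap[0,\log N]$, $Z=X\setminus\{0\}$ and $\lambda=1$. The kernel has $O(\log N)$ terms and $\|K\|_E\le1/N$. Since $S(Z)\sim2\sigma\log\log N$, Lemma B.5 gives the claim.

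*Lower bound for $r\ge2$.* Fix $0<\eta<1/4$ and put $\ell=\log N/(2(1-2\eta))$. Take $Z$ from Lemma B.8, and apply Lemma B.7 with

$$X=E\cap[0,T/\eta],\qquad\lambda=\eta\ell/T.$$

The kernel has $O_\eta(\log N)$ terms. On $E$, the quantity $e^{\lambda_0t/2}|K(t)|$ is zero up to $T$. It is at most $e^{-(1-\eta)\ell}$ up to $T/\eta$, and at most $e^{-\ell}$ beyond. Hence $\|K\|_E=o(N^{-1/2})$.

Lemmas B.7 and B.8(1) give, for large $N$,

$$\log(1/|K(\tau)|)\le(1+C\eta)\,\tau\,\kappa\big(\tfrac12\log N\big).$$

Apply Lemma B.5 and let $\eta\to0$. □

### B.6 ALL DIMENSIONS

**Lemma B.10** (Extrapolation with few terms). *Suppose $r\ge2$ and Assumption 4.4 holds. If a kernel $F$ with at most $s$ terms satisfies $|F|\le e^{-\ell}$ on $E$, with $\ell>0$, then*

$$|F(x)|\le\exp(-c\ell/s^{1/r})\qquad(\tau\le x\le\tau+t_1).$$

*Proof.* In this proof let $T=C_2s^{1/r}$, with $C_2$ large and $T>\tau+t_1$. Call an interval between consecutive points of $E\cap[T,2T]$ *good* if $|F|\le e^{-\ell}$ throughout it.

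Every other such interval contains a zero of $F'$ in its interior, so there are at most $s-1$ of them. By (3), at least $cT^r$ intervals are good when $C_2$ is large. Let $\mu$ be the sum of the uniform probability measures on the good intervals, and put

$$U(z)=\int G(z,t)\,d\mu(t).$$

We claim that $U\le C_3T^r$ on $[T,2T]$. There $G(x,t)\le\log(4T/|x-t|)$. Each interval has length at least $\gamma(2T)\ge e^{-CT}$, so it contributes $O(T)$ to $U(x)$. For each integer $j\ge0$, only $O(T^{r-1})$ intervals have distance in $[j,j+1)$ from $x$. If $j\ge1$, each of these contributes at most $\log(4T/j)$. Since $\sum_{1\le j\le T}\log(4T/j)=O(T)$, the claim follows.

The potential $U$ is continuous and bounded on the closed right half-plane, and it vanishes on the imaginary axis. Consider

$$\log|F|+\frac{\ell\,U}{C_3T^r}.$$

This function is subharmonic and bounded above in the right half-plane minus the good intervals. It is at most zero on the imaginary axis and on those intervals. By the maximum principle, it is at most zero everywhere.

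For $x<T$, the bound $G(x,t)\ge2x/t$ gives $U(x)\ge cxT^{r-1}$. Hence $\log|F(x)|\le-c\ell x/T$. □

*Proof of Theorem 5.3. Upper bound.* For $n\ge\log N$, use the upper bound in Appendix B.5. Otherwise, take $f$ from Lemma B.3 and put $\ell=\log(1/\epsilon)$.

By Lemma B.4(2), we may apply Lemma B.10 to each $f(t+\cdot)/C$ with $t\in E$, using $s=2n$ and level $c\ell$. Together, the two lemmas give

$$|f|\le C\exp(-c\ell/n^{1/r})\qquad\text{on }E_*.$$

The geometric mean with $|f(x)|\le e^{-\lambda_0x}$ gives the same bound for $\|f\|_{E_*}$, with a smaller $c$. Since $\ell/n^{1/r}\to\infty$ uniformly for $n<\log N$, the prefactor is absorbed. Apply Lemma B.3.

*Lower bound.* Let $k=\min\{n,\lfloor\log N\rfloor\}$. If $k\le3$, the bound $R_N^\circ(n)\ge cN^{-1/2}$ suffices. Otherwise, apply Lemma B.7 with

$$X=\{t_0,\dots,t_{k-3}\},\qquad Z=X\setminus\{0\},\qquad\lambda=\frac{\log N}{t_{k-2}}.$$

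The kernel has at most $k\le n$ terms, and $\|K\|_E\le1/N$. Since $t_j\asymp j^{1/r}$,

$$\lambda\le\frac{C\log N}{k^{1/r}},\qquad S(Z)\le Ck^{1-1/r}\le\frac{C\log N}{k^{1/r}}.$$

Therefore $|K(\tau)|\ge\exp(-C\log N/k^{1/r})$, and Lemma B.5 completes the proof. □
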